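# A short proof of the Fuh–Hu theorem on stochastic scheduling with order constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuh and Hu (2000) proposed sequential tests for scheduling Markovian jobs in a fixed order and computed the logarithmic growth rate of the regret. We give a short proof of their theorem, whose only external tools are the strong law for Markov chains and optional stopping. An elementary maximal inequality replaces eigenfunctions, Poisson equations and regeneration, and yields $L^1$ convergence of the normalized processing times. The theorem is false under its printed assumptions alone. We add conditions on continuity, uniform convergence and the initial law. They hold in the model in which the original proof is carried out, and examples show that none can be omitted. The printed constant also requires its defining equations to have a nonnegative solution; we identify the constant whether or not they do. We also prove the companion lower bound, corrected for ties and bad sets.

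*Key words and phrases.* Irreversible allocation, Markov chains, maximal ergodic inequality, regret, sequential testing.

## 1. Introduction

A machine has $N$ units of time to divide among jobs $1,\dots,J$, and it can never go back to an earlier job. The job in service moves as a Markov chain and pays a reward that depends on its state. One unknown parameter $\theta$ governs all the chains. Leaving the best job too soon is irreparable, so strong evidence is needed before each move.

Fuh and Hu (2000), henceforth FH, leave a job when a mixture likelihood ratio against its optimality exceeds $N$. Their main result, Theorem 2, bounds the expected processing times of this strategy and identifies the coefficient of $\log N$ in its regret. Their Theorem 1 is the corresponding lower bound.

The difficulty is to bound the expected duration of the tests. FH do this through Wald equations for first and second moments, which they derive from the eigenfunction theory of Markov additive processes and two Poisson equations. Much less is needed. If $H_n$ is the largest shortfall of the log likelihood ratios below their drift lines up to time $n$, it is enough to know that
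$$
EH_T\le \varepsilon ET+C_\varepsilon \tag{1.1}
$$
for bounded stopping times $T$. We prove (1.1) directly. The upper bound then follows by evaluating the test statistic one step before it crosses its boundary.

The statement needs repair, because Assumptions A1–A5 of FH allow the strategy to have linear regret. Their proof works in an exponential family with bounded eigenfunctions and fixed initial states. We replace this unstated restriction by three weaker conditions, C1–C3. We then obtain every conclusion of their Theorem 2, for the same strategy, whenever the equations defining their constant have a nonnegative solution.

Section 2 gives the model and reviews earlier work. Section 3 treats the lower bound, and Section 4 the main theorem. Section 5 verifies C1–C3 in the setting of FH and shows that the repairs are needed; the proofs of the theorems do not depend on it. Inequality (1.1) is proved in the Appendix.

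## 2. The model

**2.1. Jobs as arms.** Let $(\Theta,\rho)$ be a metric space. Under $P_\lambda$, $\lambda\in\Theta$, the sequences $\{X_{jt},t\ge0\}$, $1\le j\le J$, are independent Markov chains on a general state space. They have initial densities $\nu_j(x;\lambda)$, transition densities $p_j(x,y;\lambda)$ and stationary distributions. Processing job $j$ for $n\ge1$ units reveals $X_{j0},\dots,X_{jn}$.

A strategy, which may depend on $N$, chooses a nondecreasing sequence of $N$ jobs from past observations. Let $T_j=T_N(j)$ be the time given to job $j$, and put $M_k=T_1+\dots+T_k$. The event $\{T_1=n_1,\dots,T_k=n_k\}$ is determined by the variables $X_{jt}$ with $j\le k$ and $t\le n_j$. Their joint density is
$$
L_{\mathbf n}(\lambda)=\prod_{j\le k}\nu_j(X_{j0};\lambda)\prod_{t=1}^{n_j}p_j(X_{j,t-1},X_{jt};\lambda).
$$
In particular, $T_j$ is a stopping time for the filtration of chain $j$ enlarged by the whole paths of the earlier chains. By independence, chain $j$ is Markov in this filtration.

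**2.2. Regret.** Let $\mu_j(\lambda)$ be the stationary mean reward of job $j$, assumed finite, and let $\mu^*=\max_j\mu_j$. The regret is
$$
R_N(\lambda)=\sum_{j=1}^J\{\mu^*(\lambda)-\mu_j(\lambda)\}E_\lambda T_j .
$$
A strategy is *uniformly good* if $R_N(\lambda)=o(N^\alpha)$ for all $\alpha>0$ and $\lambda\in\Theta$. Let $\Theta_k$ be the set on which job $k$ is the first optimal job, and $\Theta_k^*$ the set on which it is the last.

Fix the true parameter $\theta\in\Theta_{l+1}$. Write $P,E$ for $P_\theta,E_\theta$, and add the subscript $\pi$ when the chains start from their stationary laws $\pi_j$ under $\theta$. Put $\Delta_j=\mu^*(\theta)-\mu_j(\theta)$, which is positive for $j\le l$. Define
$$
\xi_{j0}(\lambda)=\log\frac{\nu_j(X_{j0};\theta)}{\nu_j(X_{j0};\lambda)},\qquad
\xi_{jt}(\lambda)=\log\frac{p_j(X_{j,t-1},X_{jt};\theta)}{p_j(X_{j,t-1},X_{jt};\lambda)}\quad(t\ge1),
$$
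$$
S_{jn}(\lambda)=\sum_{t=1}^n\xi_{jt}(\lambda),\qquad I_j(\lambda)=E_\pi\xi_{j1}(\lambda)\ge0 .
$$
As in FH, log likelihood ratios and Kullback–Leibler numbers $I_j(\lambda)$ are taken to be finite, and suprema over parameters to be measurable.

**2.3. Bad sets and null hypotheses.** The test for leaving job $k$ has a nonempty null hypothesis $B_k\supset\Theta_k$. FH print $B_k=\Theta_k\cup B(\theta)$, where
$$
B(\theta)=\{\lambda\notin\Theta_{l+1}:I_{l+1}(\lambda)=0\}
$$
is the bad set. This choice depends on $\theta$. Their application and the later discussion in Chan, Fuh and Hu (2006) have $B_k=\Theta_k$. Theorem 2 below allows arbitrary fixed sets $B_k\supset\Theta_k$, so it covers both readings. Write $\mathcal B=B_1\cup\dots\cup B_l$.

**2.4. Assumptions.** For $j\le l$, the assumptions of FH at $\theta$ are as follows. Here $\mathbf P_j$ is the transition operator.

- **A1.** Chain $j$ is aperiodic and positive Harris recurrent.
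- **A2.** $\mathbf P_jV_j\le V_j-w_j+\beta_j1_{D_j}$ for some $V_j\ge0$, $w_j\ge1$, $\beta_j<\infty$ and a petite set $D_j$.
- **A3.** $I_j$ is continuous on $\Theta_1\cup\dots\cup\Theta_l$.
- **A4.** $\inf_{\lambda\in B_j}I_j(\lambda)>0$.
- **A5.** $E_\pi\sup_{\rho(\lambda,\theta)\le\delta}|\xi_{j1}(\lambda)|^r<\infty$ for some $\delta>0$ and $r>2$.

A set $D_j$ is petite if $\sum_tq(t)\mathbf P_j^t(x,\cdot)\ge\varphi$ on $D_j$ for some probability sequence $q$ and nonzero measure $\varphi$.

From A1 we use only the strong law: if $E_\pi|f(X_{j0},X_{j1})|<\infty$, then from any initial law
$$
n^{-1}\sum_{t=1}^nf(X_{j,t-1},X_{jt})\to E_\pi f(X_{j0},X_{j1})\quad\text{a.s.}
$$
This is Theorem 17.0.1 of Meyn and Tweedie (1993), applied to the chain of consecutive pairs. We use A5 only with $r=1$, and $\delta$ may be taken as small as we wish.

To state the additional conditions, again for $j\le l$, put
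$$
Z_{jt}=\sup_{\lambda\in\mathcal B}\xi_{jt}(\lambda)^-+\sup_{\rho(\lambda,\theta)\le\delta}|\xi_{jt}(\lambda)|,\qquad t\ge0 .
$$

- **C1.** $I_j(\lambda)\to0$ as $\lambda\to\theta$.
- **C2.** $E_\pi\sup_{\lambda\in\mathcal B}\xi_{j1}(\lambda)^-<\infty$, and for every $a>0$,
$$
\limsup_{n\to\infty}\ \sup_{\lambda\in\mathcal B}\{I_j(\lambda)\wedge a-S_{jn}(\lambda)/n\}\le0\qquad P_\pi\text{-a.s.}
$$
- **C3.** $E\sum_{t=0}^{\sigma_A}(1+Z_{jt})<\infty$ whenever $\pi_j(A)>0$, where $\sigma_A=\inf\{t\ge0:X_{jt}\in A\}$.

Condition C1 extends A3 to the point $\theta$. Condition C2 is a one-sided uniform strong law, as used in consistency proofs for maximum likelihood. Condition C3 is the regularity of the initial law that a drift condition such as A2 is meant to supply (see Lemma 2). None of them refers to the strategy or to a rate of convergence.

**2.5. Related literature.** Logarithmic lower bounds by change of measure are due to Lai and Robbins (1985), and Lemma 1 is their argument. Garivier, Ménard and Stoltz (2019) give a short entropy proof for independent rewards. Hu and Wei (1989) solved an ordered problem with independent observations by one-sided tests. From FH we retain the error bound (4.4), the use of Jensen's inequality and the evaluation of the statistic just before stopping.

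The closest later work is Chan, Fuh and Hu (2006, 2007). They treat groups of jobs by a multistage strategy, assuming a compact parameter set and geometric drift. Their Wald equation has an $o(ET)$ remainder, like (1.1), and is proved by splitting the chain. Moustakides (1999) obtains a Wald equation from the Poisson equation, and Sethi et al. (2026) use it in their study of optimal tests for finite chains. Degenne and Serré (2026) give independent-sampling examples in which the smallest Kullback–Leibler number is not the attainable testing rate.

Our proof of (1.1) combines two classical devices. One is the cutting of a path into blocks, as in subadditive ergodic theory [Kingman (1968)]. The other is Garsia's (1965) proof of Hopf's maximal inequality.

## 3. A lower bound for the regret

**THEOREM 1.** *Assume A1 and let $\theta\in\Theta_{l+1}$, $l\ge1$. Every uniformly good strategy satisfies*
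$$
\liminf_{N\to\infty}R_N(\theta)/\log N\ge r(\theta,l),
$$
*where $r(\theta,l)$ is the infimum in the following problem.*

**PROBLEM A.** *Minimize $\sum_{j\le l}\Delta_jy_j$ over $y\ge0$ subject to*
$$
\sum_{j\le k}I_j(\lambda)y_j\ge1\qquad\text{for all }\lambda\in\Theta_k^*,\ k\le l. \tag{3.1}
$$

**REMARK.** If the optimal job is always unique, then $\Theta_k^*=\Theta_k$, and this is the bound of FH with $B_k=\Theta_k$. Their bound also follows if A3 holds and $\Theta_k$ lies in the closure of $\Theta_k^*$, since (3.1) then extends to $\Theta_k$. Example 5 shows that neither arbitrary ties nor the bad set can be included.

The next lemma serves both theorems.

**LEMMA 1.** *Assume A1 and fix $k\le l$ and $\lambda$. Suppose that, along a sequence of horizons, $EM_k=O(\log N)$ and $P_\lambda(M_k\le N/2)=o(N^{\alpha-1})$ for all $\alpha>0$. Then along that sequence*
$$
\liminf\ \sum_{j\le k}I_j(\lambda)ET_j/\log N\ge1 .
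$$

**PROOF.** Put $b=\log N$ and $\ell=\sum_{j\le k}\{\xi_{j0}(\lambda)+S_{jT_j}(\lambda)\}$. Fix $K>0$ and $0<\alpha<1/2$. Comparing densities for each value of $(T_1,\dots,T_k)$ gives, for large $N$,
$$
P\{M_k\le Kb,\ \ell\le(1-\alpha)b\}\le N^{1-\alpha}P_\lambda(M_k\le N/2)\to0 .
$$
By the strong law, $\max_{n\le Kb}|S_{jn}(\lambda)-nI_j(\lambda)|=o(b)$ a.s. Hence
$$
\limsup P\Big\{\sum_{j\le k}I_j(\lambda)T_j\le(1-2\alpha)b\Big\}\le\limsup P(M_k>Kb)=O(1/K).
$$
Since $K$ is arbitrary, the left side is zero. The lower limit in the lemma is therefore at least $1-2\alpha$. Let $\alpha\downarrow0$. □

**PROOF OF THEOREM 1.** We may assume that the lower limit is finite. Choose a sequence attaining it along which $ET_j/\log N\to y_j<\infty$ for all $j\le l$. If $\lambda\in\Theta_k^*$, every job after $k$ is strictly inferior under $\lambda$. Thus $P_\lambda(M_k\le N/2)=O(R_N(\lambda)/N)$. Lemma 1 shows that $y$ satisfies (3.1), and the lower limit is at least $\sum_{j\le l}\Delta_jy_j$. □

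## 4. The strategy and its asymptotic regret

For $k<J$, let $F_k$ be a probability distribution whose support contains $\bigcup_{j>k}\Theta_j$. The strategy of FH is given by
$$
U_k(n_1,\dots,n_k)=\frac{\int L_{\mathbf n}(\eta)\,dF_k(\eta)}{\sup_{\lambda\in B_k}L_{\mathbf n}(\lambda)},
$$
$$
\tau_k=\inf\{n\ge1:U_k(T_1,\dots,T_{k-1},n)>N\},\qquad T_k=\tau_k\wedge(N-M_{k-1}), \tag{4.1}
$$
with $M_0=0$ and $T_J=N-M_{J-1}$.

For $k\le l$ and $y\ge0$, put $\Gamma_k(y)=\inf_{\lambda\in B_k}\sum_{j\le k}I_j(\lambda)y_j$. Define successively
$$
z_k=\min\{s\ge0:\Gamma_k(z_1,\dots,z_{k-1},s)\ge1\}. \tag{4.2}
$$
The set in (4.2) is closed, and it is nonempty by A4. FH define their constant as $\tilde r(\theta,l)=\sum_{j\le l}\Delta_jy_j$, where the normalized processing times $y_j$ solve
$$
\Gamma_k(y_1,\dots,y_k)=1,\qquad k=1,\dots,l. \tag{4.3}
$$
By A4, $\Gamma_k$ is strictly increasing in its last argument. So a nonnegative solution of (4.3), if there is one, equals $z$.

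**THEOREM 2.** *Let $\theta\in\Theta_{l+1}$ and use the strategy (4.1).*

(i) *$\sum_{j>l+1}ET_j\le1$.*

(ii) *Under A1, A4, A5 and C1–C3,*
$$
E\Big|\frac{T_k}{\log N}-z_k\Big|\to0\quad(k\le l),\qquad \frac{R_N(\theta)}{\log N}\to\sum_{j\le l}\Delta_jz_j .
$$

(iii) *If, in addition, $l\ge1$ and (4.3) has a nonnegative solution, then*
$$
\inf_{\lambda\in B_l}\frac{\sum_{j\le l}I_j(\lambda)ET_j}{\log N}\to1,\qquad \frac{R_N(\theta)}{\log N}\to\tilde r(\theta,l).
$$

Parts (i) and (iii) contain assertions (4.5)–(4.7) of FH, with limits in place of upper and lower limits.

**PROOF.** (i) Let $k<J$ and $\lambda\in B_k$. If $(T_1,\dots,T_k)=\mathbf n$ and $M_k<N$, then test $k$ has stopped, so $L_{\mathbf n}(\lambda)\le N^{-1}\int L_{\mathbf n}\,dF_k$. Integrating over this event and summing over $\mathbf n$ gives
$$
P_\lambda(M_k<N)\le1/N. \tag{4.4}
$$
If $l+1<J$, take $k=l+1$ and $\lambda=\theta$. Otherwise the sum in (i) is empty.

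(ii) Put $b=\log N$. Fix $k\le l$ and assume inductively that $E|T_j-bz_j|=o(b)$ for $j<k$.

Let $c=\inf_{B_k}I_k>0$. Choose $a\ge c$ such that $az_j\ge1$ whenever $z_j>0$, and write $I_j^a=I_j\wedge a$. Then
$$
\sum_{j\le k}z_jI_j^a(\lambda)\ge1\quad\text{and}\quad I_k^a(\lambda)\ge c\qquad(\lambda\in B_k). \tag{4.5}
$$
Indeed, the sum without truncation is at least 1, and any term that truncation changes is itself still at least 1.

*Step 1: a lower bound for the statistic.* Fix $0<\varepsilon<c/2$ and let
$$
W=\{\eta:\rho(\eta,\theta)\le\delta,\ I_j(\eta)\le\varepsilon\text{ for }j\le k\}.
$$
By C1, $W$ is a neighborhood of $\theta$, so $F_k(W)>0$. A bar will denote the average over $W$ with respect to $F_k/F_k(W)$. Define
$$
H_{jn}=\max_{0\le i\le n}\ \sup_{\lambda\in B_k}\ \sum_{t=1}^i\big\{I_j^a(\lambda)-\xi_{jt}(\lambda)+\bar\xi_{jt}-\varepsilon\big\}.
$$
Restrict the integral in $U_k$ to $W$ and apply Jensen's inequality:
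$$
\begin{aligned}
\log U_k(\mathbf n)&\ge\log F_k(W)+\inf_{\lambda\in B_k}\sum_{j\le k}\sum_{t=0}^{n_j}\{\xi_{jt}(\lambda)-\bar\xi_{jt}\}\\
&\ge\log F_k(W)+\inf_{\lambda\in B_k}\sum_{j\le k}n_jI_j^a(\lambda)-\sum_{j\le k}(\varepsilon n_j+H_{jn_j}+Z_{j0}).
\end{aligned}\tag{4.6}
$$

We apply Theorem 3 of the Appendix to $H_{jn}$. Its summands are at most $a+Z_{jt}$. So hypothesis (a) follows from A5 and C2, and hypothesis (c) from C3. Hypothesis (b) follows from C2 and the strong law, since $E_\pi\bar\xi_{j1}\le\varepsilon$ by Fubini's theorem. Therefore
$$
EH_{jT_j}\le\varepsilon ET_j+C_\varepsilon,\qquad j\le k, \tag{4.7}
$$
with $C_\varepsilon$ independent of $N$.

*Step 2: the test does not stop late.* Suppose that $n=T_k-1$ exceeds $bz_k$. Then $1\le n<\tau_k$, so $\log U_k(T_1,\dots,T_{k-1},n)\le b$. On the other hand, (4.5) gives, for every $\lambda\in B_k$,
$$
\sum_{j<k}T_jI_j^a(\lambda)+nI_k^a(\lambda)\ge b-a\sum_{j<k}|T_j-bz_j|+c(n-bz_k).
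$$
Substituting in (4.6) and using the monotonicity of $H_{kn}$, we obtain
$$
c(T_k-1-bz_k)^+\le a\sum_{j<k}|T_j-bz_j|+\sum_{j\le k}(\varepsilon T_j+H_{jT_j}+Z_{j0})-\log F_k(W).
$$
This also holds when $n\le bz_k$, because the right side is nonnegative.

Let $d_N=E(T_k/b-z_k)^+$, which is finite since $T_k\le N$. Take expectations and divide by $b$. By (4.7), the induction hypothesis and $EZ_{j0}<\infty$,
$$
c\,d_N\le2\varepsilon\Big(d_N+\sum_{j\le k}z_j\Big)+o(1).
$$
Letting $N\to\infty$ and then $\varepsilon\downarrow0$ shows that $d_N\to0$.

*Step 3: the test does not stop early.* We now know that $EM_k=O(b)$. By (4.4), Lemma 1 applies to every $\lambda\in B_k$. Thus each limit point $s$ of $ET_k/b$ satisfies $\Gamma_k(z_1,\dots,z_{k-1},s)\ge1$, and so $s\ge z_k$. Hence
$$
E|T_k/b-z_k|=2d_N-(ET_k/b-z_k)\to0 .
$$
This completes the induction. The limit of the regret follows from (i) and $\Delta_{l+1}=0$.

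(iii) As an infimum of linear functions, $\Gamma_l$ is upper semicontinuous on the nonnegative orthant. It is also monotone and homogeneous, and nonnegative $y$ near $z$ satisfy $y\ge(1-\varepsilon)z$. So it is continuous at $z$. Since $z$ solves (4.3), both claims follow from (ii). □

**REMARK.** As in Hu and Wei (1989) and FH, the two theorems meet under a monotonicity condition. Here is a pointwise form. Suppose that, for each $k\le l$, we have $B_k=\Theta_k=\Theta_k^*$ and that $\gamma_j=I_j(\lambda)/\Delta_j$ is nondecreasing in $j\le k$ for every $\lambda\in B_k$. Then $z$ solves Problem A.

To see this, let $y$ be feasible and put $\hat y_k=\sum_{j\le k}\Delta_jy_j$, and likewise $\hat z_k$. The left side of (3.1) equals $\gamma_k\hat y_k-\sum_{j<k}(\gamma_{j+1}-\gamma_j)\hat y_j$. If $\hat z_j\le\hat y_j$ for $j<k$, constraint $k$ therefore also holds at $(z_1,\dots,z_{k-1},(\hat y_k-\hat z_{k-1})/\Delta_k)$. By (4.2), $\hat z_k\le\hat y_k$, and induction finishes the argument.

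## 5. Examples

We first show how A2 supplies C3. The job index is suppressed in Lemma 2 and in Sections 5.1 and 5.2.

**LEMMA 2.** *Assume A1 and A2. If $EV(X_0)<\infty$, $EZ_0<\infty$ and $E_xZ_1\le Kw(x)$ for all $x$, then C3 holds.*

**PROOF.** Let $\pi(A)>0$. Every state leads to $A$, so $\varphi\mathbf P^i(A)>0$ for some $i$. Apply $\mathbf P^i$ to the inequality defining the petite set $D$ and truncate the sum. This gives $n$ and $\gamma>0$ with $P_x(\sigma_A<n)\ge\gamma$ for all $x\in D$. The chance of more than $sn$ visits to $D$ before $\sigma_A$ is thus at most $(1-\gamma)^s$, so their expected number is at most $n/\gamma$. Summing the drift inequality up to $\sigma_A$ gives
$$
E\sum_{t<\sigma_A}w(X_t)\le EV(X_0)+\beta n/\gamma .
$$
Finally, $E\sum_{t=1}^{\sigma_A}(1+Z_t)$ is at most $1+K$ times the left side. □

**5.1. The model of the original proof.** In their displays (4.11)–(4.13), FH use fixed initial states and transition densities
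$$
p(x,y;\lambda)=\frac{r(y;\lambda)}{r(x;\lambda)}\,e^{\lambda y-\Lambda(\lambda)}p(x,y),
$$
with $\Lambda$ strictly convex and $r$ between two positive constants. Let this family be defined on an open interval, possibly unbounded, that contains $\Theta$. Assume A1 and A2, with $V$ finite at the initial state; otherwise A2 says nothing there. We show that C1–C3 follow.

Put $\zeta_t(\lambda)=(\lambda-\theta)X_t-\Lambda(\lambda)+\Lambda(\theta)$. The factors $r$ telescope, so for some constant $\kappa$,
$$
\Big|S_n(\lambda)+\sum_{t=1}^n\zeta_t(\lambda)\Big|\le\kappa,\qquad E_xe^{\zeta_1(\lambda)}\le e^\kappa . \tag{5.1}
$$
Taking $\lambda$ on each side of $\theta$ shows that $\sup_xE_x|X_1|<\infty$. Also $I(\lambda)=-E_\pi\zeta_1(\lambda)$, which is strictly convex with minimum 0 at $\theta$. This gives C1, and a constant $K$ such that $|\lambda-\theta|\le1+KI(\lambda)$.

For $u>0$, the events $\{\zeta_1(\lambda)>u\}$ with $\lambda>\theta$ place $X_1$ in nested open half-lines, as do those with $\lambda<\theta$. Markov's inequality therefore yields
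$$
P_x\{\sup_\lambda\zeta_1(\lambda)>u\}\le2e^{\kappa-u}.
$$
Hence $\sup_xE_xZ_1<\infty$ for small $\delta$. This proves the integrability in C2, and Lemma 2 gives C3.

Finally, $v_n=|n^{-1}\sum_{t=1}^nX_t-E_\pi X_1|\to0$ a.s. Once $Kv_n\le1$, (5.1) gives, for all $\lambda$,
$$
S_n(\lambda)/n\ge(1-Kv_n)I(\lambda)-v_n-\kappa/n\ge I(\lambda)\wedge a-(Ka+1)v_n-\kappa/n .
$$
This proves C2.

**5.2. Compact families.** Assume A1. Suppose that $\Theta$ lies in a compact metric space on which $\xi_1(\cdot)$ is continuous, and that $E_\pi\sup_\lambda|\xi_1(\lambda)|<\infty$. Dominated convergence gives C1.

For C2 we follow Wald (1949). By dominated convergence and compactness, the space is covered by finitely many balls on each of which the oscillation of $\xi_1$ has stationary mean below $\varepsilon$. Apply the strong law to these oscillations and to the values at the centers. It gives $\limsup_n\sup_\lambda|S_n(\lambda)/n-I(\lambda)|\le2\varepsilon$ a.s., and C2 follows.

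Together with Lemma 2, this verifies C1–C3 under the assumptions of Chan, Fuh and Hu (2007). It also verifies them for the finite-state computerized adaptive test of FH, started from fixed difficulty levels.

**5.3. The repairs are needed.** In Examples 1–3, $J=2$, $B_1=\Theta_1$ and $\theta\in\Theta_2$. Job 1 always pays $1/2$. Job 2 pays independent Bernoulli rewards, with mean $1/3$ on $\Theta_1$ and $2/3$ on $\Theta_2$. Initial states are fixed unless specified. In each example the bad sets are empty, and A1–A5 and two of C1–C3 hold, yet $R_N(\theta)/\log N\to\infty$.

**EXAMPLE 1 (without C1).** Take $\Theta_1=\{2\}$, $\Theta_2=[0,1]$, $\theta=0$ and $F_1$ uniform. Job 1 yields independent normal observations with variance 1. Their mean is 0 at $\lambda=2$, is 1 at $\lambda=0$, and is 3 on $(0,1]$. Then $\log U_1(n)=\sum_{t=1}^n(3X_{1t}-9/2)\to-\infty$ a.s. Hence $P(T_1=N)\to1$.

**EXAMPLE 2 (without C2).** Let $\Theta_2=\{\theta\}$, under which job 1 yields independent uniform observations on $[0,1]$. Let $\Theta_1$ index the finite unions $A$ of rational intervals with total length $1/2$, the corresponding density being $1/2+1_A$. Give $\Theta$ the discrete metric. Then $I_1=\frac12\log\frac43$ throughout $\Theta_1$. But every finite sample lies in some $A$, so $U_1(n)=(2/3)^n$ and $T_1=N$.

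This example locates a gap in FH. Between their (4.16) and (4.22), the expectation of an infimum is replaced by the infimum of the expectations.

**EXAMPLE 3 (without C3).** Let $\Theta_1=\{\lambda\}$ and $\Theta_2=\{\theta\}$. Job 1 moves on the nonnegative integers. From $x\ge2$ it goes to $x-1$. From 0 or 1 it goes to a Bernoulli variable with mean $1/3$ under $\lambda$ and $2/3$ under $\theta$. Then A2 holds with $V(x)=x$ and $w=1$. Under both parameters let $P(X_{10}>n)=(n+1)^{-1/2}$. No information arrives before the chain reaches $\{0,1\}$, so $ET_1\ge N(N+1)^{-1/2}$.

In the last two examples, all observations are independent normal rewards with variance 1, and a parameter is the vector of their means.

**EXAMPLE 4 (a negative solution).** Let $\Theta$ consist of $\theta=(0,0,1)$, $(\sqrt2,0,0)$ and $(-2,\sqrt2,0)$, and take $B_k=\Theta_k$. Equations (4.3) read $y_1=1$ and $2y_1+y_2=1$, so $y=(1,-1)$, whereas $z=(1,0)$. By Theorem 2(ii), the two limits in part (iii) are 2 and 1. The formulas of FH would give at most 1 and 0, respectively.

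**EXAMPLE 5 (ties and bad sets).** Let $\Theta$ consist of $\theta=(0,1)$ and $(2,2)$. Always processing job 2 has zero regret. Yet Problem A with $\Theta_1$ in place of $\Theta_1^*$ has value $1/2$.

Next let $\Theta$ consist of $\theta=(0,0,1)$, $(2,0,0)$ and $(1,2,1)$. The last point belongs to $B(\theta)$. Including it in the first constraint would force $y_1\ge2$ and give a lower bound of at least 2. But by Theorem 2, the strategy with $B_k=\Theta_k$ is uniformly good and has $R_N(\theta)/\log N\to7/8$.

## APPENDIX

**A maximal inequality at stopping times.** Let $\{X_t\}$ be a Markov chain with respect to a filtration $\{\mathcal F_t\}$, with transition operator $\mathbf P$ and stationary distribution $\pi$. Given a nonempty family $\mathcal G$ of real functions of two states, put
$$
Y_n=\sup_{f\in\mathcal G}\sum_{t=1}^nf(X_{t-1},X_t),\qquad H_n=\max_{0\le i\le n}Y_i,
$$
where $Y_0=0$. The suprema are assumed measurable. Let $E$ refer to a given initial law, and let $\sigma_A=\inf\{t\ge0:X_t\in A\}$.

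**THEOREM 3.** *Suppose that*

(a) *$E_\pi H_1<\infty$;*

(b) *$\limsup_nY_n/n\le0$, $P_\pi$-a.s.;*

(c) *$\sigma_A<\infty$ a.s. and $EH_{\sigma_A}<\infty$ whenever $\pi(A)>0$.*

*Then for each $\varepsilon>0$ there is $C_\varepsilon<\infty$ such that $EH_T\le\varepsilon ET+C_\varepsilon$ for every bounded stopping time $T$.*

**PROOF.** Let $H_{s,n}$ denote $H_n$ computed from the path $X_s,X_{s+1},\dots$. These variables are nonnegative and nondecreasing in $n$, and
$$
H_{s+n}\le H_s+H_{s,n}. \tag{A.1}
$$
Under $P_\pi$, $H_n/n\to0$ a.s. by (a) and (b). Moreover, $H_n/n$ is bounded by the uniformly integrable averages $n^{-1}\sum_{t<n}H_{t,1}$. We can therefore choose $m$ so that $h(x)=E_xH_m/m$ satisfies $\pi h<\varepsilon$.

Define $u_0=0$ and $u_{n+1}=(h-\varepsilon+\mathbf Pu_n)^+$. These functions are $\pi$-integrable and increase to a limit $u\le\infty$. Since $u_{n-1}\le u_n$,
$$
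u_n+\varepsilon1_{\{u_n>0\}}\le h+\mathbf Pu_n .
$$
Integrating against $\pi$ gives $\pi(u_n>0)\le\pi h/\varepsilon<1$. Hence $A=\{u=0\}$ has positive measure. By monotone convergence,
$$
h+\mathbf Pu\le u+\varepsilon. \tag{A.2}
$$
In particular, $h\le\varepsilon$ on $A$.

Put $\sigma=\sigma_A$. By (A.2) and $u(X_\sigma)=0$, the process
$$
1_{\{\sigma\le n\}}u(X_n)+\sum_{\sigma\le t<n}\{h(X_t)-\varepsilon\}
$$
is a supermartingale. It starts at 0 and is at least $-\varepsilon n$ at time $n$. Optional stopping gives
$$
E\sum_{\sigma\le t<T}h(X_t)\le\varepsilon ET. \tag{A.3}
$$

For $0\le i<m$, cut the path at the times $\sigma,\ \sigma+i,\ \sigma+i+m,\ \sigma+i+2m,\dots$. By (A.1) and monotonicity,
$$
H_T\le H_\sigma+H_{\sigma,m}+\sum_{\substack{\sigma\le t<T\\ t\equiv\sigma+i\ (\mathrm{mod}\ m)}}H_{t,m}.
$$
Average over $i$ and take expectations. Since $\{\sigma\le t<T\}\in\mathcal F_t$, the Markov property and (A.3) give
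$$
EH_T\le EH_\sigma+mEh(X_\sigma)+E\sum_{\sigma\le t<T}h(X_t)\le EH_\sigma+\varepsilon m+\varepsilon ET .
$$
Neither $m$ nor $A$ depends on $T$, and $EH_\sigma<\infty$ by (c). □
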